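# Near-Optimal Source Detection on Model-Generated Outbreaks: Fixed-Parameter Algorithms for Exponential Load Sharing and Independent Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

The investigation of a hospital outbreak usually starts from a few positive tests and a great many negative ones. Given a transmission model, the best possible inference about the source is the Bayesian posterior. On general contact networks, existing methods replace it by a heuristic or a surrogate objective, or simulate until the data recur, which can take about $n^k$ runs for $k$ positives among $n$ tests.

We show how to sample from the posterior in time $2^{O(k)}$ times a polynomial in the input size and $1/\varepsilon$. The total variation error is at most $\varepsilon$ on average over test results generated by the model, for a test schedule fixed in advance and three standard types of source prior. The result holds for the load sharing model with exponential or mixed exponential dose response, on every temporal network. It also holds for independent cascades on every directed graph, and hence for noisy-OR networks of any depth. No sparsity or subcriticality is assumed. For cascades the averaging cannot be dropped, since the worst case is NP-hard with one positive and one negative test. Our main tool is a new percolation inequality whose constants do not depend on the graph. It shows that, on typical data, negative tests can be handled by deleting a random set of vertices.

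## Introduction

Healthcare associated infections (HAIs) spread through contaminated surfaces as well as through people, and *load sharing* models describe this by tracking the amount of pathogen on every person and location (Jang et al. 2019). Jang et al. (2023) initiated the study of source detection in these models. They proved that minimizing the expected number of misclassified patients is hard to approximate, and gave algorithms for two surrogate objectives. Their guarantees concern the surrogates and do not bound the probability of finding the actual source.

The actual source is often not identifiable, so the most that can be asked is to do as well as an investigator with unlimited computing power. This means computing the posterior.

> **BayesianSourceDetection (informal)**
> Given a temporal network, a transmission model, a prior on source sets, and the results of a set of tests, sample a source set from its conditional distribution given those results.

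The number $k$ of positive tests is a natural parameter. In the *C. difficile* case study of Jang et al. (2023), for example, the sources are inferred from four cases. Two obstacles remain even for small $k$. First, any particular set of $k$ cases is a rare event. Second, when large outbreaks are possible, the most likely way to infect $k$ given patients is to infect many others too. The negative tests then exclude nearly every explanation of the positive ones.

We overcome both obstacles. Our contributions are as follows.

- **Posterior sampling on every network.** We sample the posterior in time $2^{O(k)}\,\mathrm{poly}(\text{input size},1/\varepsilon)$, with error $\varepsilon$ averaged over the results that the model generates on a fixed test schedule. This holds for independent cascades on arbitrary directed graphs (Theorem 5), and for load sharing with mixed exponential dose response under a listed, independent or fixed-size prior (Theorem 6). For a listed prior, we name the true source with probability within $\varepsilon$ of the best achievable.
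- **A deletion inequality.** Choose half of the negative tests at random, and delete every vertex that would have infected one of them in an independent simulation. We prove that conditioning the remaining cascade on the positive tests alone gives an importance sampler whose weights, on typical data, exceed their mean by a factor independent of the graph (Theorem 3). This is our main technical result.
- **Limits.** For cascades, worst-case test results make the problem NP-hard already with two tests (Theorem 1). If infection can require two simultaneous exposures, then even model-generated data admit no fixed-parameter algorithm, assuming exponentially hard one-way functions (Theorem 2).

The results are theoretical, and the exponents in the running time are large. They assume a known model and do not cover the truncated linear dose response. The proofs are collected in the Technical Appendix.

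## Background

### Load sharing model

Let $L_y(t)$ be the pathogen load on person or location $y$ at time $t$. Loads start at zero and satisfy

$$\mathbf L(t+1)=A(t)\,\mathbf L(t)+q\,\mathbf I(t). \tag{1}$$

The nonnegative matrix $A(t)$ describes die-off and transfer along the contacts of time $t$, and $q>0$ is the amount shed by an infected person. Given the past, the indicators $I_y(t)$ are independent. They equal 1 with probability $\psi(L_y(t))$ for a person, and they are 0 for a location. A *source set* $S$ is a set of person-time pairs whose indicators are forced to be 1.

The dose response $\psi$ is *mixed exponential* if $\psi(z)=1-\mathbb E\,e^{-\lambda z}$ for a random variable $\lambda\ge0$. A constant $\lambda$ gives the exponential response. Beta and gamma distributions give the exact and approximate beta-Poisson responses (see Brouwer et al. 2017). We assume that the quantiles of $\lambda$ of orders $0,1/J,\dots,(J-1)/J$ can be computed to relative precision $1/J$ in time polynomial in $J$.

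A *test* examines one indicator $I_y(t)$. Tests may err independently, with a known sensitivity and a known, smaller, false positive rate. The schedule of tests does not depend on their results. We write $Pos$ for the set of positive tests.

### Cascades

A *cascade* (Kempe, Kleinberg, and Tardos 2003) consists of a directed multigraph $G=(V,E)$, a root $s$, edge probabilities $p_e\in(0,1]$, and a set $O\subseteq V\setminus\{s\}$ of tested vertices. For algorithmic purposes the $p_e$ are rational, and $|G|$ is the size of the input.

In a *configuration* $\omega$, each edge $e$ is open independently with probability $p_e$. The *outbreak* $Y=Y(\omega)$ is the set of open edges whose tails are reachable from $s$ along open edges. It determines the set $D\subseteq O$ of tested vertices that are reached. For $K\subseteq O$, the *likelihood* is $\ell(K)=\Pr[D=K]$, and the *posterior* $\mu_K$ is the law of $Y$ given $D=K$. A noisy-OR Bayesian network is an acyclic cascade whose leak terms are edges from the root.

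## Problem Formulations

### Intractability for worst-case test results

No algorithm can be expected to handle every set of test results.

**Theorem 1.** *Given an acyclic cascade with two candidate roots, one positive test and one negative test, it is NP-hard to decide which root has the larger likelihood, even if the two likelihoods differ by a factor of at least 100.*

### A tractable formulation

The test results in this reduction are exponentially unlikely under both roots. We therefore keep the network worst-case and let the model generate the data.

> **SD±Bayes**
> Given a load sharing model, a prior on $S$, a test schedule, $\varepsilon\in(0,1)$, and the set $Pos$ generated by them, output $\hat S$ so that $(\hat S,Pos)$ and $(S,Pos)$ are within total variation distance $\varepsilon$.

The version for cascades asks for the whole outbreak.

> **CascadePosterior**
> Given a cascade, $\varepsilon\in(0,1)$ and $K\subseteq O$, output an outbreak whose law $\hat\mu_K$ satisfies
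> $$\sum_{K\subseteq O}\ell(K)\,d_{TV}(\hat\mu_K,\mu_K)\le\varepsilon. \tag{2}$$

Averaging over the data does not by itself make inference easy. An *AND vertex* is one that is reached only when both of its two in-neighbors are reached. Call a polynomial-time, length-preserving function *exponentially one-way* if, for some $c>0$, every randomized algorithm running in time $2^{cb}$ inverts it on a random $b$-bit input with probability below $2^{-cb}$, for all large $b$.

**Theorem 2.** *If exponentially one-way functions exist, then CascadePosterior for acyclic cascades with AND vertices cannot be solved in time $f(|K|)\,\mathrm{poly}(|G|,1/\varepsilon)$ for any function $f$.*

## Methods

### From loads to live edges

Jang et al. (2023) treat all concave dose responses, and therefore work without live edges. For mixed exponential responses, live edges do exist between person-time pairs.

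**Lemma 1.** *Consider a load sharing model with mixed exponential dose response, whose source set is fixed or contains each candidate independently. In time polynomial in the input size and $1/\varepsilon$, one can construct a cascade that generates $(S,Pos)$ up to total variation distance $\varepsilon$. In it, $Pos=D$ and $S$ is determined by the open edges leaving the root.*

### Replacing negative tests by random deletions

For $N\subseteq O$, let $R_N(\omega)$ be the set of vertices with an open path to $N$, including $N$ itself. Given a positive set $K$, draw a *deletion set* as follows. Choose $N$ uniformly among the subsets of $O\setminus K$, draw a configuration $\omega'$, and put $R=R_N(\omega')$.

Let $\omega$ be an independent configuration, and let $\omega-R$ be $\omega$ with all edges whose heads lie in $R$ closed. Define

$$Z_R(K)=\mathbf 1_{s\notin R}\,\Pr_\omega[K\subseteq D(\omega-R)],\qquad \ell_R(K)=\mathbf 1_{s\notin R}\,\Pr_\omega[D(\omega-R)=K].$$

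The quantity $Z_R(K)$ involves positive evidence only. It will be our importance weight.

**Theorem 3.** *In every cascade the following hold, where $R$ is the deletion set drawn for $K$.*

*(a) For every outbreak $y$ with positive set $K$, we have $\Pr[s\notin R,\ Y(\omega-R)=y]=\Pr[Y=y]$.*

*(b) Summing over the sets $K$ with $\ell(K)>0$,*

$$\sum_K 2^{-|K|}\;\mathbb E\left[\ell_R(K)\left(\frac{Z_R(K)}{\ell(K)}\right)^{1/19}\right]\le1. \tag{3}$$

Part (a) is a standard decomposition in percolation (see van den Berg, Häggström, and Kahn 2006). It makes the sampler unbiased. The difficulty is that $R$ is drawn without regard to how $K$ was infected, so it might almost always cut the routes to $K$. This is what happens in the proof of Theorem 1.

Part (b) says that it rarely happens for data from the model. To prove it, we restore the deleted vertices with fresh randomness and show that the outbreak still has a fair chance of avoiding $N$. The argument compares two martingales along the same exploration.

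### Conditioning on positive tests

Positive evidence alone can be handled in the worst case.

**Theorem 4.** *Given a cascade, a set $K\subseteq O$ with $Z=\Pr[K\subseteq D]>0$, and $\varepsilon,\eta\in(0,1)$, one can compute a number $\hat Z\in[0,1]$ and an outbreak in time $2^{O(|K|)}\mathrm{poly}(|G|,1/\varepsilon,\log(1/\eta))$ with the following property. Under a suitable coupling, with probability at least $1-\eta$, we have $|\hat Z-Z|\le\varepsilon Z$ and the outbreak equals an exact sample of $Y$ given $K\subseteq D$.*

For $|K|=1$, estimating $Z$ is the two-terminal reliability problem solved by Feng, Fu, and Guo (2026). We need the degree of the polynomial to be independent of $|K|$, so we give a separate proof.

### Algorithm for CascadePosterior

**Algorithm 1: DeleteAndCondition**

**Input:** a cascade, $K\subseteq O$, and $\varepsilon$
**Output:** a likelihood estimate $\hat\ell(K)$ and an outbreak

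1. Set $\Lambda=(2^{|K|}/\varepsilon)^{19}$, $J=\lceil\Lambda/\varepsilon^2\rceil$ and $\eta=\varepsilon2^{-|O|}/J$.
2. For $i=1,\dots,J$:
   - Draw a deletion set $R$ for $K$.
   - If $Z_R(K)=0$, which a graph search decides, set $w_i=0$.
   - Otherwise apply Theorem 4 to $G-R$, obtaining $\hat Z$ and $Y_i$. Set $w_i=\hat Z$ if the positive set of $Y_i$ is exactly $K$, and $w_i=0$ if not.
3. Return $\hat\ell(K)=\frac1J\sum_iw_i$, and one $Y_i$ chosen with probability proportional to $w_i$. If all weights vanish, return any outbreak.

**Theorem 5.** *On every cascade, Algorithm 1 with parameter $\varepsilon/10$ solves CascadePosterior in time $2^{O(|K|)}\mathrm{poly}(|G|,1/\varepsilon)$. It also satisfies $\sum_{K\subseteq O}\mathbb E\,|\hat\ell(K)-\ell(K)|\le\varepsilon$.*

In particular, the running time is polynomial when there are $O(\log|G|)$ positive tests, however many tests are negative.

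### Algorithm for SD±Bayes

**Theorem 6.** *Consider a load sharing model with mixed exponential dose response, on any temporal network and with any fixed test schedule. Suppose that the prior*

*(i) is an explicit list of source sets with their probabilities, or*

*(ii) includes each candidate independently, or*

*(iii) is uniform on the sets of candidates of a given size.*

*Then SD±Bayes can be solved in time $2^{O(|Pos|)}$ times a polynomial in the input size and $1/\varepsilon$. In case (i), within the same time, one can guess $S$ with success probability at most $\varepsilon$ below that of the best estimator of unlimited running time.*

## Related Works

**Source Detection.** Shah and Zaman (2011) derived the maximum likelihood source on regular trees. Lappas et al. (2010) and Jang et al. (2023) optimize expected misclassification or surrogates for it. Mishra et al. (2023) approximate the single most likely cascade. Belief propagation (Altarelli et al. 2014) is exact on trees, and Ghio et al. (2023) study its optimality on random networks. Direct simulation (Antulov-Fantulin et al. 2015) applies to every network, but needs about $1/\ell(K)$ runs, which can typically be of order $\binom{|O|}{k}$. Cincera Brack et al. (2026) compare current methods on temporal networks. We know of no earlier algorithm that achieves (2) on all networks with a polynomial degree independent of $k$.

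**Inference in Bayesian Networks.** Quickscore (Heckerman 1989) performs exact inference in two-layer noisy-OR networks, in time exponential only in the number of positive findings. Theorem 1 shows that worst-case inference at arbitrary depth is NP-hard even with one such finding. Theorem 5 recovers Quickscore's type of running time for approximate inference on model-generated evidence. Moitra (2019) samples posteriors in two-layer networks under degree and regularity conditions.

**Network Reliability.** Arenas et al. (2021) developed the reuse of stored samples on which Theorem 4 builds. Feng and Guo (2024) used it for two-terminal reliability in acyclic graphs, and proved that approximating unreliability, the likelihood of one negative test, is #BIS-hard. Feng, Fu, and Guo (2026) solved two-terminal reliability in all graphs. Like the first version of their paper, we use annealing in the spirit of Jerrum, Sinclair, and Vigoda (2004). Our rejection step is that of Jerrum, Valiant, and Vazirani (1986).

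**Percolation and Random Deletion.** The set $R$ is a reverse reachable set, as used in influence maximization (Borgs et al. 2014). Our martingale comparison rests on an inequality of van den Berg and Kahn (2001). Random deletion plays a loosely analogous role in the shadow removal technique of Marx and Razgon (2014).

## Conclusion

For independent cascades and mixed exponential load sharing, the posterior over sources can be sampled on every network, at a cost exponential only in the number of positive tests, provided that the data come from the model. The negative tests, which cause the worst-case hardness in Theorem 1, are absorbed by a random deletion. The truncated linear dose response, adaptive test schedules, and practical running times remain open.

## Technical Appendix

We use two classical correlation inequalities.

- *Harris (1960).* Under a product measure, two increasing events are positively correlated, and so are two decreasing events.
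- *Ahlswede and Daykin (1978).* If nonnegative numbers satisfy $\alpha_i\beta_j\le\gamma_{\max(i,j)}\delta_{\min(i,j)}$ for all $i,j\in\{0,1\}$, then $(\alpha_0+\alpha_1)(\beta_0+\beta_1)\le(\gamma_0+\gamma_1)(\delta_0+\delta_1)$.

We write $X+v$ for $X\cup\{v\}$, and we fix an order on $E$. The *exploration* from a vertex starts with $X$ containing only that vertex and with $F=\emptyset$. While some edge outside $F$ has its tail in $X$, it takes the first such edge $e$, adds $e$ to $F$, and adds the head of $e$ to $X$ if $e$ is open. The run from $s$ and the outbreak determine each other.

### A. Proof of Theorem 3

Fix $N\subseteq O$. Let $\omega,\omega'$ be independent, and put $R=R_N(\omega')$. The event $s\notin R$ says that the outbreak of $\omega'$ avoids $N$.

**Lemma 2.** *Given any value of $R$ with $s\notin R$, the outbreaks $Y(\omega')$ and $Y(\omega-R)$ have the same conditional law.*

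*Proof.* The event $R=R_0$ depends only on edges with heads in $R_0$, and it forces every edge from $V\setminus R_0$ to $R_0$ to be closed. So on this event $Y(\omega')=Y(\omega'-R_0)$, and $\omega'-R_0$ has the law of $\omega-R_0$. ∎

An outbreak with positive set $K$ avoids every $N\subseteq O\setminus K$. Hence Lemma 2 proves part (a).

For $F\subseteq E$ and $X\subseteq V$, let $g_F(X)$ be the probability that no open path from $X$ to $N$ uses only edges outside $F$. Paths of length zero count. This function decreases in $X$. If $e=(u,v)\notin F$ and $u\in X$, then

$$g_F(X)=(1-p_e)\,g_{F+e}(X)+p_e\,g_{F+e}(X+v). \tag{4}$$

The next lemma is due to van den Berg and Kahn (2001). We include the argument for directed graphs.

**Lemma 3.** $g_F(A)\,g_F(B)\le g_F(A\cup B)\,g_F(A\cap B)$.

*Proof.* Use induction on $|E\setminus F|$. If $A\cap B$ meets $N$, the left side is zero, so assume it does not. If no edge outside $F$ has its tail in $A\cap B$, then $g_F(A\cap B)=1$ and Harris's inequality applies.

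Otherwise, expand all four terms by (4) along such an edge $e=(u,v)$. Write $X^0=X$ and $X^1=X+v$. Induction and monotonicity give

$$g_{F+e}(A^i)\,g_{F+e}(B^j)\le g_{F+e}\big((A\cup B)^{\max(i,j)}\big)\,g_{F+e}\big((A\cap B)^{\min(i,j)}\big).$$

The weights $p_e$ and $1-p_e$ match on the two sides, so the Ahlswede–Daykin inequality completes the step. ∎

On the event $s\notin R$, define

$$\Gamma=\Pr\big[\,s\text{ does not reach }N\text{ in }\omega\ \big|\ R,\ Y(\omega-R)\big].$$

This is the chance that the outbreak still avoids $N$ once the deleted vertices are restored.

**Lemma 4.** *If every $p_e$ is at most $1/2$ or equal to 1, then $\mathbb E[\mathbf 1_{s\notin R}\,\Gamma^{-1/17}]\le1$.*

*Proof.* Let

$$\varphi(x)=\frac{(1+x)^2}{4x}=1+\frac{(1-x)^2}{4x},$$

which decreases on $(0,1]$. Consider a step of the exploration from $s$ at which $g_F(X)>0$. Let its edge be $e=(u,v)$, write $p=p_e$, and set

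$$a=\frac{g_{F+e}(X+v)}{g_{F+e}(X)},\qquad x=\frac{a}{1-p+pa}\in[0,1].$$

Let $\Pi$ be the product of $\varphi(x)$ over the steps so far at which the edge was open. For an outbreak that has positive probability and avoids $N$, all these $x$ are positive. The final value of $\Pi$ is then a finite function of the outbreak alone.

*Step 1: $\Pi$ is rarely large.* Explore $\omega'$, and let $H=g_F(X)$. Its final value is $\mathbf 1_{s\notin R}$. By (4), an open edge multiplies $H$ by $x$, and a closed edge multiplies it by $1+p(1-x)/(1-p)$. If $p=1$, then $x=1$ and neither $H$ nor $\Pi$ changes.

Consider $\sqrt{H\Pi}$, defined to be 0 once $H=0$. Since $\sqrt{x\varphi(x)}=(1+x)/2$, its expected multiplier in a step with $p<1$ is at most

$$p\,\frac{1+x}2+(1-p)\sqrt{1+\frac{p(1-x)}{1-p}}\ \le\ p\,\frac{1+x}2+(1-p)+p\,\frac{1-x}2=1.$$

So it is a supermartingale that starts at a value at most 1. By Lemma 2, the conclusion transfers from $Y(\omega')$ to $Y(\omega-R)$. With $\Pi$ evaluated at the latter,

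$$\mathbb E\big[\mathbf 1_{s\notin R}\,\Pi^{1/2}\big]\le1. \tag{5}$$

*Step 2: a second martingale has smaller jumps.* Fix a possible value of $R$ with $s\notin R$, and explore $\omega-R$. An edge with its head in $R$ is *postponed*: it is treated as closed, and its state in $\omega$ is not revealed. Every other edge encountered is revealed. By Lemma 2, each possible run is also a possible run of $\omega'$ that avoids $N$. Hence $g_F(X)>0$ throughout, and $a>0$ at every revealed edge.

Let $M$ be the probability that $s$ does not reach $N$ in $\omega$, given the revealed states. It starts at $M_0=\Pr[s\notin R]>0$ and ends at $\Gamma$. If $Q$ is the random set of heads of those postponed edges that are open in $\omega$, then

$$M=\mathbb E_Q\,g_F(X\cup Q).$$

Postponing an edge reveals nothing and leaves $M$ unchanged. At a revealed edge, set

$$b=\frac{\mathbb E_Q\,g_{F+e}((X\cup Q)+v)}{\mathbb E_Q\,g_{F+e}(X\cup Q)},\qquad x'=\frac{b}{1-p+pb}.$$

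An open edge multiplies $M$ by $x'$, and a closed edge multiplies it by $(1-px')/(1-p)$. Lemma 3 and monotonicity give, for every $Q$,

$$g_{F+e}(X+v)\;g_{F+e}(X\cup Q)\le g_{F+e}((X\cup Q)+v)\;g_{F+e}(X).$$

Averaging over $Q$ shows that $a\le b\le1$. Therefore $0<x\le x'\le1$, so $M$ stays positive and $\varphi(x)\ge\varphi(x')$.

*Step 3: $1/(M\Pi^8)$ is a supermartingale.* Only revealed edges with $p\le1/2$ can change it. Put $d=1-x'$. Bernoulli's inequality gives

$$x'\varphi(x)^8\ge x'\varphi(x')^8\ge 1-d+2d^2\ge\frac{1+d}{1+2d}.$$

The last step holds because $(1+2d)(1-d+2d^2)=1+d+4d^3$. So the open outcome contributes at most $p+pd/(1+d)$ to the expected multiplier. Since $p\le1-p$, the closed outcome contributes

$$\frac{(1-p)^2}{1-p+pd}=1-p-\frac{pd}{1+pd/(1-p)}\le1-p-\frac{pd}{1+d}.$$

The two contributions sum to at most 1. Thus $\mathbb E[\Gamma^{-1}\Pi^{-8}\mid R]\le1/M_0$, and averaging over $R$ gives

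$$\mathbb E\big[\mathbf 1_{s\notin R}\,\Gamma^{-1}\Pi^{-8}\big]\le1. \tag{6}$$

Finally, $\Gamma^{-1/17}=(\Gamma^{-1}\Pi^{-8})^{1/17}(\Pi^{1/2})^{16/17}$. The lemma follows from (5), (6) and Hölder's inequality. ∎

*Proof of part (b).* Replace each edge with $1/2<p_e<1$ by parallel edges of probability at most $1/2$, at least one of which is open with probability $p_e$. No quantity in (3) changes, and Lemma 4 now applies.

Let $N$ be uniform among *all* subsets of $O$. Put $R=R_N(\omega')$ and $D^*=D(\omega-R)$. The event $D^*=K$ forces $N\cap K=\emptyset$. The latter has probability $2^{-|K|}$, and given it, $N$ is a uniform subset of $O\setminus K$. So the left side of (3) equals

$$\mathbb E\left[\mathbf 1_{s\notin R}\,\big(Z_R(D^*)/\ell(D^*)\big)^{1/19}\right].$$

For fixed $N$, let $u_N(K)=\Pr[K\subseteq D,\ D\cap N=\emptyset]$. By Lemma 2, $\mathbb E[Z_R(K)\mid N]=u_N(K)$. A set $D$ has $2^{|D|}$ subsets and misses $N$ with probability $2^{-|D|}$. Hence

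$$\sum_K\mathbb E\,Z_R(K)=\sum_K\mathbb E\,u_N(K)=1. \tag{7}$$

For $s\notin R$, let $c(K)=\mathbb E[\Gamma\,\mathbf 1_{D^*=K}\mid N,R]$. This is the conditional probability that $D^*=K$ and that $s$ does not reach $N$ in $\omega$. Since $D^*\subseteq D(\omega)$ and $\omega$ is independent of $(N,R)$, we have $c(K)\le u_N(K)$. Therefore, almost surely on $s\notin R$,

$$\frac{Z_R(D^*)}{\ell(D^*)}\ \le\ \frac{Z_R(D^*)\,\Gamma}{c(D^*)}\cdot\frac{u_N(D^*)}{\ell(D^*)}\cdot\Gamma^{-1}.$$

Restrict all three factors to $s\notin R$.

- Given $(N,R)$, the first factor has mean at most $\sum_KZ_R(K)$. By (7), its expectation is at most 1.
- Given $N$, the second has mean at most $\sum_Ku_N(K)$, because $\Pr[s\notin R,\ D^*=K\mid N]\le\ell(K)$ by Lemma 2. By (7), its expectation is at most 1.
- The third, raised to the power $1/17$, has expectation at most 1 by Lemma 4.

Hölder's inequality with weights $\frac1{19},\frac1{19},\frac{17}{19}$ gives (3). ∎

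### B. Proof of Theorem 4

Write $n=|V|$, $m=|E|$ and $k=|K|$. We may assume $k,m\ge1$. As usual, tossing a coin of rational bias counts as one step, and estimates are rounded to the precision required.

**Shortcuts.** For $C\subseteq K$, let $Z(v,C)$ be the probability that $v$ reaches all of $C$. Call $(v,C)$ *feasible* if $Z(v,C)>0$, which a graph search decides. Put $\gamma=1/(4n2^k)$. To each feasible pair with $C\ne\emptyset$, attach an independent coin, called a *shortcut*, that is open with some probability

$$r(v,C)\in[\gamma Z(v,C)/2,\ 2\gamma Z(v,C)]. \tag{8}$$

In this section, configurations include the shortcuts. A set $X$ *covers* $t\in K$ if it reaches $t$, or if it reaches a vertex $v$ that has an open shortcut $(v,C)$ with $t\in C$. Let $\mathcal A(v,B)$ be the event that $v$ covers all of $B$, and let $z(v,B)$ be its probability. We claim that

$$Z(u,B)\le z(u,B)\le2Z(u,B). \tag{9}$$

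The lower bound is clear. If $u$ covers $B$, then some set $\mathcal J$ of shortcuts is open and the following event $E_{\mathcal J}$ holds: $u$ reaches the vertex of each shortcut in $\mathcal J$, and every element of $B$ that these shortcuts do not cover. Harris's inequality gives

$$\Pr[E_{\mathcal J}]\prod_{(v,C)\in\mathcal J}Z(v,C)\le Z(u,B).$$

By (8), a union bound over $\mathcal J$ yields $z(u,B)\le(1+2\gamma)^{n2^k}Z(u,B)\le2Z(u,B)$.

Let $h(C)=h_{X,F}(C)$ be the probability that $X$ covers all of $C$ without using edges of $F$. Then

$$h(B)\,h(B')\le h(B\cup B'),\qquad z(v,B)\le(4/\gamma)\,h(B)\quad\text{for }v\in X. \tag{10}$$

The first inequality is Harris's. The second is the purpose of the shortcuts. It is trivial if $B$ is empty or $(v,B)$ is infeasible, and otherwise $h(B)\ge r(v,B)\ge\gamma z(v,B)/4$.

Put $\alpha=1/(10m)$ and $\delta=\gamma\alpha/(24\cdot3^kn)$. Let $M$ be a sufficiently large constant times $(n+m+\log(1/\eta))/\delta^2$. A *table* stores two things for each feasible $(v,B)$: an estimate $\hat z(v,B)\in(1\pm\delta)z(v,B)$, and a pool of $M$ independent configurations conditioned on $\mathcal A(v,B)$.

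**Lemma 5.** *With probability at least $1-\eta$, a table yields a function $\hat h$, computable in time $2^{O(k)}\mathrm{poly}(|G|,M)$, such that $\hat h_{X,F}(C)\in(1\pm\alpha)h_{X,F}(C)$ for all $X,F,C$.*

*Proof.* Fix $F$ and $X=\{v_1,\dots,v_l\}$. Consider a Markov chain on pairs $(W,U)$, where $W$ is the set of reached vertices and $U$ is the set of covered elements of $K$. It starts at $(\emptyset,\emptyset)$. Step $j$ uses a fresh configuration $\xi$ and does nothing if $v_j\in W$. Otherwise it adds to $W$ all vertices reached from $v_j$ by open paths of $\xi$ that avoid $F$ and the old $W$. It adds to $U$ the new vertices that lie in $K$, together with the sets of the open shortcuts of all new vertices.

Each step uses only coins belonging to new vertices, namely their out-edges and shortcuts. So the final $U$ has the law of the set covered by $X$ without $F$. Let $f_j^C(W,U)$ be the probability that the final $U$ contains $C$, starting from $(W,U)$ after step $j$. The remaining steps explore a subgraph from a subset of $X$, so

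$$f_j^C(W,U)\le h(C\setminus U).$$

For $B\subseteq K\setminus U$, let $\tau_B(W,U,\xi)$ be the value of $f_j^C$ at the new state if step $j$ changes $U$ to exactly $U\cup B$, and let it be 0 otherwise. It vanishes unless $\xi\in\mathcal A(v_j,B)$, and it is at most $h^*:=h(C\setminus(U\cup B))$. Summing over $B$ with $(v_j,B)$ feasible,

$$f_{j-1}^C(W,U)=\sum_Bz(v_j,B)\;\mathbb E\big[\tau_B(W,U,\xi)\mid\mathcal A(v_j,B)\big]. \tag{11}$$

We simulate the chain by a weighted list of states, starting from one state of weight 1. Before step $j$, let $w_U$ be the total weight of the states with second coordinate $U$. For each $U$ with $w_U>0$ and each $B$ in (11), repeat the following $M$ times. Pick one of these states with probability proportional to its weight, pick $\xi$ uniformly from the pool of $(v_j,B)$, and perform the step. If $U$ becomes exactly $U\cup B$, put the result in the new list with weight $w_U\hat z(v_j,B)/M$.

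Let $\Phi_j(C)$ be the weighted sum of $f_j^C$ over the list after step $j$. Then $\Phi_0(C)=h(C)$. Also $\Phi_l(C)$ is the total weight of the final states with $U\supseteq C$, and we output it as $\hat h(C)$. One random string is used for all $(X,F)$.

By Hoeffding's inequality and a union bound over $2^{O(n+m)}$ events, the following hold with probability at least $1-\eta$, for all values of the indices:

- each pool average of $\tau_B(W,U,\cdot)$ is within $\delta h^*$ of the conditional mean in (11);
- each average of $\tau_B$ over the $M$ repetitions is within $\delta h^*$ of its mean given the pools and the previous list.

By (11), each pair $(U,B)$ then contributes at most $3\delta\,w_U\,z(v_j,B)\,h^*$ to $|\Phi_j(C)-\Phi_{j-1}(C)|$.

We show by induction that $|\Phi_j(C)-h(C)|\le(j\alpha/n)h(C)$ for all $C$. The hypothesis for $j-1$ gives $w_U\le\Phi_{j-1}(U)\le2h(U)$. So by (10), the contribution of $(U,B)$ is at most

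$$\frac{24\delta}{\gamma}\,h(U)\,h(B)\,h(C\setminus(U\cup B))\le\frac{24\delta}\gamma\,h(C).$$

There are at most $3^k$ pairs, so the total is at most $(\alpha/n)h(C)$, as required. ∎

A *sampler* provides, for each feasible $(u,B)$, a procedure and a known number $\kappa$. The procedure returns each $\xi\in\mathcal A(u,B)$ with probability exactly $\kappa\Pr[\xi]$, and otherwise fails. We require that its success probability $\kappa z(u,B)$ be at least $1/3$.

Repeated trials give exact conditional samples, and the success rate gives an estimate of $z(u,B)$. By (9), in at least half of the samples, in expectation, $u$ reaches $B$ along edges alone. Keeping these gives exact samples and an estimate for the original event, whose probability is $Z(u,B)$.

**Lemma 6.** *A table for which the conclusion of Lemma 5 holds yields a sampler that runs in time $2^{O(k)}\mathrm{poly}(|G|,M)$.*

*Proof.* Run the exploration from $u$. Given the run so far, the probability of $\mathcal A(u,B)$ is

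$$h_{X,F}(B)=p_e\,h_{X+v,F+e}(B)+(1-p_e)\,h_{X,F+e}(B),$$

where $e$ is the next edge and $v$ is its head. Decide whether $e$ is open with probabilities proportional to these two terms, using $\hat h$ in place of $h$. Let $\hat P$ be the product of the probabilities of the choices made.

When the exploration ends, only the shortcuts at $X$ still matter. Dynamic programming over subsets of $K$, taking one shortcut at a time, computes the final $h_{X,F}(B)$ exactly. It also samples these shortcuts conditioned on covering $B$. Draw all other unrevealed coins unconditionally.

Let $P$ be the unconditional probability of the run, multiplied by the final $h_{X,F}(B)$. With exact values of $h$, the run would have probability $P/z(u,B)$. Since $((1+\alpha)/(1-\alpha))^m<5/4$, we have $\hat P\ge4P/(5z(u,B))$. We may therefore accept with probability $P/(2\hat z(u,B)\hat P)\le1$. This gives a sampler with $\kappa=1/(2\hat z(u,B))$. ∎

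**Annealing.** A sampler yields a table, and a table yields a sampler. We alternate between the two while moving the edge probabilities.

Start with probabilities $\max(p_e,1-1/(2m))$. All edges are then open with probability at least $1/2$, so plain simulation estimates every $Z(v,C)$ and serves as a sampler with $\kappa=1$. Put $d=m+n2^k$. We maintain

$$e^{-2/d}\le\frac{r(v,C)}{\gamma Z(v,C)}\le e^{2/d},$$

which implies (8). Each phase has three steps.

1. Estimate every $Z(v,C)$ within a factor $e^{\pm1/d}$, and let the new $r(v,C)$ be $\gamma$ times the estimate. Move the odds of each edge toward their target by a factor of $1+1/(md)$, or less on arrival. Each $Z(v,C)$ changes by a factor within $e^{\pm1/d}$, so the invariant is preserved.
2. The probability of either state of a shortcut has changed by a factor within $e^{\pm3/d}$. So the probability of each configuration has changed by a factor within $e^{\pm4}$. Run the old sampler and accept its output $\xi$ with probability $e^{-4}\Pr_{\rm new}[\xi]/\Pr_{\rm old}[\xi]$. This returns $\xi$ with probability $e^{-4}\kappa\Pr_{\rm new}[\xi]$, and it succeeds with probability at least $e^{-8}/3$. Use it to build a table for the new probabilities.
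3. Build a new sampler from this table by Lemmas 5 and 6, and discard the old one.

The new sampler is exact and never calls the old one, so neither errors nor running times compound. After $2^k\mathrm{poly}(|G|)$ phases the edge probabilities reach their targets. The last sampler, applied to $(s,K)$, gives the required sample and estimate, which we cap at 1.

Every loop of trials succeeds at a constant rate and can be cut off after polynomially many trials. Dividing $\eta$ by the total number of estimates, loops and uses of Lemma 5, a union bound completes the proof. ∎

### C. Proof of Theorem 5

We use a standard truncation argument for importance sampling (compare Chatterjee and Diaconis 2018). Run Algorithm 1 with parameter $\varepsilon$. Fix $K$ and write $\ell=\ell(K)$.

Suppose first that Theorem 4 returned exact values and exact samples. For a set $\mathcal B$ of outbreaks, Theorem 3(a) gives $\mathbb E[w_i\mathbf 1_{Y_i\in\mathcal B}]=\ell\,\mu_K(\mathcal B)$. In particular, the weights vanish if $\ell=0$. Put

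$$\beta(K)=\mathbb E[w_i\mathbf 1_{w_i>\Lambda\ell}]=\mathbb E\big[\ell_R(K)\,\mathbf 1_{Z_R(K)>\Lambda\ell}\big].$$

Since $\Lambda^{-1/19}=\varepsilon2^{-|K|}$, inequality (3) gives $\sum_K\beta(K)\le\varepsilon$.

Let $T_{\mathcal B}=\frac1J\sum_iw_i\mathbf 1_{Y_i\in\mathcal B}$. The truncated weights $w_i\mathbf 1_{w_i\le\Lambda\ell}$ have second moment at most $\Lambda\ell^2$. Hence

$$\mathbb E\,|T_{\mathcal B}-\ell\mu_K(\mathcal B)|\le\ell\sqrt{\Lambda/J}+2\beta(K)\le\varepsilon\ell+2\beta(K).$$

Now use the actual outputs of Theorem 4. The relative errors in $\hat Z$ add at most $\varepsilon\ell$ to this bound. Failures add at most $J\eta=\varepsilon2^{-|O|}$, because all weights lie in $[0,1]$. So for every $\mathcal B$,

$$\mathbb E\,|T_{\mathcal B}-\ell\mu_K(\mathcal B)|\le\mathrm{err}(K):=2\varepsilon\ell(K)+2\beta(K)+\varepsilon2^{-|O|},\qquad\sum_K\mathrm{err}(K)\le5\varepsilon.$$

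Taking $\mathcal B$ to be the set of all outbreaks proves the bound on $\hat\ell$.

Given the weights and samples, the output lies in $\mathcal B$ with a probability $\theta\in[0,1]$ that satisfies $\theta\hat\ell=T_{\mathcal B}$. Thus

$$\ell\,|\theta-\mu_K(\mathcal B)|\le|\ell-\hat\ell|+|T_{\mathcal B}-\ell\mu_K(\mathcal B)|.$$

Taking expectations and then the maximum over $\mathcal B$ gives $\ell\,d_{TV}(\hat\mu_K,\mu_K)\le2\,\mathrm{err}(K)$. The sum over $K$ is at most $10\varepsilon$. The running time follows from Theorem 4, since $J=2^{O(|K|)}\mathrm{poly}(1/\varepsilon)$. ∎

### D. Proofs of Lemma 1 and Theorem 6

*Proof of Lemma 1.* By linearity of (1), the load at a person-time pair $v$ is $L_v=\sum_uc_{uv}I_u$. The sum is over earlier pairs $u$, and the coefficients $c_{uv}\ge0$ are computed by matrix products.

Let $\lambda_1\le\dots\le\lambda_J$ be the computed quantiles, and put $\lambda_0=0$. The function $\lambda\mapsto1-e^{-\lambda z}$ is monotone with values in $[0,1]$, and a relative change of $1/J$ in $\lambda$ changes it by $O(1/J)$. So $\psi_J(z)=\frac1J\sum_{j=1}^J(1-e^{-\lambda_jz})$ is uniformly within $O(1/J)$ of $\psi(z)$.

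For each pair $v$, create vertices $v_1,\dots,v_J$. For $j\ge2$, add an edge $v_j\to v_{j-1}$ of probability $(J-j+1)/(J-j+2)$. The largest $i$ such that $v_i$ reaches $v_1$ is then uniform on $\{1,\dots,J\}$. For every earlier $u$ and every $j$, add an edge $u_1\to v_j$ of probability $1-\exp(-(\lambda_j-\lambda_{j-1})c_{uv})$. Edges of probability zero are omitted.

Let $I_v$ indicate that $v_1$ is reached. Given $i$ and the earlier indicators, $v_1$ is missed with probability $e^{-\lambda_iL_v}$. Different pairs use disjoint sets of edges, so this reproduces (1) with dose response $\psi_J$.

Each candidate source $v$ receives an edge $s\to v_1$ with its inclusion probability. A test of $v$ with sensitivity $\sigma$ and false positive rate $\rho$ becomes a tested vertex. It has an edge from $s$ of probability $\rho$ and an edge from $v_1$ of probability $(\sigma-\rho)/(1-\rho)$.

Take $J$ to be a large constant times the number of pairs divided by $\varepsilon$, and round the edge probabilities to additive precision $\varepsilon/(2|E|)$. A step-by-step coupling bounds the total variation error by $\varepsilon$. ∎

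*Proof of Theorem 6.* It suffices to achieve error $O(\varepsilon)$. Case (ii) follows from Lemma 1 and Theorem 5, by reading $\hat S$ from the sampled outbreak.

In case (i), apply these two results to each listed set $S_i$. Let $P_i(K)=\Pr[S=S_i,\ Pos=K]$. Let $\hat P_i(K)$ be the prior probability of $S_i$ times its estimated likelihood, and put $\Delta(K)=\sum_i|\hat P_i(K)-P_i(K)|$. Then $\sum_K\mathbb E\Delta(K)=O(\varepsilon)$.

The normalized vector $\hat P(K)$ is within total variation distance $\Delta(K)/\Pr[Pos=K]$ of the posterior. (If $\hat P(K)=0$, any distribution is.) So sampling from it solves SD±Bayes. If $\hat\imath$ maximizes $\hat P_i(K)$, then $P_{\hat\imath}(K)\ge\max_iP_i(K)-\Delta(K)$. The best estimator succeeds with probability $\sum_K\max_iP_i(K)$, which proves the last claim of the theorem.

In case (iii), suppose that $j$ of $n$ candidates are chosen. This is the independent prior with rate $j/n$, conditioned on $|S|=j$, an event of probability at least $1/(n+1)$. Run case (ii) $t$ times with accuracy $\varepsilon'$, and return the first sample of size $j$.

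The inexactness of the samples costs at most $(n+1)t\varepsilon'$. Exact samples would all have the wrong size with probability at most $(n+1)\max_{0\le x\le1}x(1-x)^t\le(n+1)/t$. Take $t=\lceil(n+1)/\varepsilon\rceil$ and $\varepsilon'=\varepsilon/((n+1)t)$. ∎

### E. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take a Vertex Cover instance with edges $f_1,\dots,f_r$, budget $c$ and optimum $\tau$. Put $\delta=10^{-4}4^{-r}$. Create vertices $a_0,\dots,a_r$, a vertex $z$, a copy of each vertex $u$ of the instance, and a vertex $(i,u)$ for each $u\in f_i$. Add the edges

- $a_{i-1}\to(i,u)$, with probability $1/2$;
- $(i,u)\to a_i$ and $(i,u)\to u$, with probability 1;
- $u\to z$, with probability $1-\delta$.

The positive test is $a_r$ and the negative test is $z$. If $a_0$ reaches $a_r$, the reached vertices $u$ form a vertex cover. So the likelihood for root $a_0$ is at most $\delta^\tau$. Opening exactly one edge out of each $a_{i-1}$, chosen according to an optimal cover, shows that it is at least $4^{-r}\delta^\tau$.

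The second root has a single edge, to $a_r$, of probability $4^{-r}\delta^c/100$. The likelihood ratio of $a_0$ to this root is at least 100 if $\tau\le c$, and at most $1/100$ otherwise. ∎

*Proof of Theorem 2.* Let $\Psi$ be exponentially one-way. Fix $k$, let $b$ be a large multiple of $k$, and put $J=2^{b/k}$. Join the root to $k$ groups of $J$ vertices by edges of probability $1/J$. The event $\mathcal E$ that exactly one vertex of each group is reached has probability at least $e^{-k}$. On this event, the reached vertices encode a uniform $x\in\{0,1\}^b$.

Ordinary vertices with edges of probability 1 act as OR gates, and they can compute each bit of $x$ and its complement. By De Morgan's laws, a circuit of AND and OR vertices then computes each bit of $\Psi(x)$ and its complement. Further AND vertices encode $\Psi(x)$ as one reached vertex in each of $k$ groups of $J$ tested vertices. The cascade has size $2^{b/k}\mathrm{poly}(b)$.

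Given $\Psi(x)$ for a uniform $x$, form its encoding $K$. It has size $k$, and it has the law of $D$ given $\mathcal E$. An exact sample from $\mu_K$ lies in $\mathcal E$, and so encodes a preimage, with probability

$$\mathbb E[\mu_D(\mathcal E)^2]/\Pr[\mathcal E]\ge\Pr[\mathcal E]\ge e^{-k}.$$

An algorithm satisfying (2) with $\varepsilon=e^{-2k}/2$ loses at most $\varepsilon/\Pr[\mathcal E]\le e^{-k}/2$ of this probability. It would therefore invert $\Psi$ with constant probability in time $f(k)\,(2^{b/k}\,b\,e^k)^{O(1)}$. For a sufficiently large constant $k$, this contradicts the choice of $\Psi$. ∎
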